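# CONTINUOUS MULTI-ARMED BANDITS WITH NONMONOTONE DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index theorem is proved for finitely many independent arms in continuous time, each carrying a cumulative gain and its own nonnegative discount process. The discount need not decrease, the gain need not accrue at a rate, and switching may be confined to closed random sets. Both processes are assumed càdlàg, dominated by an integrable variable and left continuous in expectation. Either the gains are semimartingales with continuous drifts of integrable variation, or the discounts are continuous with integrable variation. If one nontrivial linear combination of discount and gain, the same for all arms, is a supermartingale, then an index strategy is optimal and its value is explicit. Any arm that violates this last condition makes the value formula fail against some deterministic arm that obeys it. The index is an angle, and the proof squeezes each arm between two polygons.

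**Table of contents**

1. Introduction
2. The general bandit model
3. Deterministic bandits
4. Solution to a multiplicative diffusion bandit
5. A bound for discrete strategies
6. Approximation by discrete strategies
7. Solution to the general bandit problem
8. Future research

## 1. Introduction.

**1.1.** Mandelbaum [11] treated dynamic allocation in continuous time as the control of a multiparameter process. His Theorem 15 proves an index strategy optimal for bounded continuous reward rates and exponential discounting. It assumes that the indices are continuous, that their discrete versions converge locally uniformly, and that no two lower envelopes are flat at the same level. In his Section 8.1 he proposed the study of semimartingale arms, and of one model for discrete and continuous arms together. We solve such a model. The discount factor is allowed to move both ways, and we identify the condition that takes the place of its monotonicity.

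**1.2.** A risk-sensitive version of the firm in [11] shows why this is needed. Production process $i$ yields the net amount $H_i(v)$ in $v$ units of operating time. The output is sold at an independent exponential time with mean $1/\beta$, and a total of $x$ has utility $\gamma^{-1}e^{\gamma x}$, where $\gamma\ne0$. Let $T_i(t)$ be the time given to process $i$ by time $t$, and put
$$D_i(v)=e^{\gamma H_i(v)-\beta v},\qquad G_i(v)=\frac\beta\gamma\int_0^vD_i(w)\,dw .$$
The expected utility is then the mean of
$$R(T)=\sum_{i=1}^d\int\prod_{j\ne i}D_j(T_j(t))\,dG_i(T_i(t)).\tag{1.1}$$
The classical bandit with reward rates $Z_i$ also has this form, with
$$D_i(v)=e^{-\beta v},\qquad G_i(v)=\int_0^ve^{-\beta w}Z_i(w)\,dw.\tag{1.2}$$
For the firm, however, $D_i$ may rise, may have infinite variation, and need not be a supermartingale.

**1.3.** We study (1.1) for independent pairs $(D_i,G_i)$ with $D_i\ge0$, under the regularity conditions 2.1.A and 2.1.B. The structural hypothesis is that, for some angle $\alpha$,
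$$D_i\cos\alpha+G_i\sin\alpha\quad\text{is a supermartingale for every }i.\tag{1.3}$$
In other words, the drifts of all arms point into one half-plane. The index of arm $i$ is found by optimally stopping $D_i\cos\theta+G_i\sin\theta$ for $\alpha\le\theta\le\alpha+\pi$. Our main result, Theorem 11, gives an optimal strategy that follows the leader among these indices, and computes its value. Propositions 3 and 12 show in two ways that (1.3) is the right hypothesis.

**1.4.** For the model (1.2), the assumptions of [11] on the indices were removed by El Karoui and Karatzas [5] and by Kaspi and Mandelbaum [9]. Independence was relaxed to the commutation condition (F4) in [6], and Bank and Küchler [2] described all optimal strategies. Bao, Cai and Wu [3] united discrete and continuous time by restricting switches to closed random sets, for quasi-left-continuous filtrations. We adopt their device. Random intervention times are studied in [13].

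In these continuous time theorems rewards accrue at a rate and the discount factor decreases. Theorem 11 needs neither property, and it allows the restrictions of [3] without quasi-left-continuity. We do keep the arms independent, and we do not describe all optimal strategies. Indices for a single arm with a general gain process go back to Bank and El Karoui [1].

**1.5.** In discrete time, several half-planes have been treated one at a time. The theorem of Gittins [7] has $\alpha=0$. The multiplicative bandits of Nash [12] have $\alpha=-\pi/2$, and the finite risk-sensitive models of Denardo, Park and Rothblum [4] have $\alpha=\pm\pi/2$. Inflation corresponds to $\alpha=\pi$. Scully and Terenin ([14], Appendix A.3) remark that no single theorem unifies the known results when continuous time or inflation is involved. Ordering deterministic affine maps by an angle appears in [10].

**1.6.** Our upper bound builds on an idea of Whittle [15]: seen from one arm, the candidate value is a positive mixture of optimal stopping values. We realize it with polygons circumscribed about the set of means $(ED_i(\tau),EG_i(\tau))$. The verification then becomes finite algebra, in which no monotonicity of $D_i$ is used. Inscribed polygons are realized by actual strategies, and the two bounds meet as the polygons are refined. Continuous strategies are reached by extending the approximation scheme in Section 6 of [11].

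**1.7.** Section 2 sets up the model and the indices. Sections 3 and 4 treat deterministic and diffusion arms. The upper bound is proved for discrete strategies in Section 5 and extended in Section 6. Section 7 contains the main theorem. For the results alone, it is enough to read Sections 2, 3.3, 4.1, 7.3 and 7.5.

## 2. The general bandit model.

**2.1.** There are $d\ge2$ arms, and the operating time of each runs over $[0,1]$; infinite horizons are covered in Section 2.4. Arm $i$ consists of

- a complete right-continuous filtration $F_i$;
- an adapted càdlàg process $X_i=(D_i,G_i)$ with $D_i\ge0$ and $G_i(0)=0$;
- a progressively measurable closed random set $K_i\subset[0,1]$ containing $0$ and $1$.

The $\sigma$-fields $F_i(1)$ are independent. The components of $[0,1]\setminus K_i$ are called *gaps*, and an arm may not be interrupted in a gap. The unrestricted model has $K_i=[0,1]$.

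Let $\mathcal T_i$ be the set of $K_i$-valued $F_i$-stopping times. It is closed under maxima, minima, pasting and monotone limits. Write
$$e_\theta=(\cos\theta,\sin\theta),\qquad e_\theta^\perp=(-\sin\theta,\cos\theta),\qquad L_i^\theta=\langle X_i,e_\theta\rangle .$$
The following hypotheses are in force unless the contrary is stated.

**2.1.A.** $E\sup_u|X_i(u)|<\infty$, and $EX_i(\tau_n)\to EX_i(\tau)$ whenever $\tau_n\uparrow\tau$ in $\mathcal T_i$.

**2.1.B.** Either (i) every $G_i$ is a martingale plus a continuous adapted process of integrable variation, or (ii) every $D_i$ is continuous and of integrable variation.

**2.1.C.** There is an $\alpha$ such that $E[L_i^\alpha(\rho)\mid F_i(\tau)]\le L_i^\alpha(\tau)$ for all $i$ and all $\tau\le\rho$ in $\mathcal T_i$.

By right continuity, the convergence in 2.1.A also holds along decreasing sequences.

**2.2.** For a vector $\rho$ of stopping times, one for each arm, put $F(\rho)=\bigvee_iF_i(\rho_i)$. Then
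$$\rho^n\downarrow\rho\quad\text{implies}\quad\bigcap_nF(\rho^n)=F(\rho).\tag{2.1}$$
Indeed, for bounded $F_i(1)$-measurable $\xi_i$, independence gives
$$E\Big[\prod_i\xi_i\Bigm|F(\rho^n)\Big]=\prod_iE[\xi_i\mid F_i(\rho_i^n)]\to E\Big[\prod_i\xi_i\Bigm|F(\rho)\Big],$$
and such products are total in $L^2(F(1,\dots,1))$.

A *strategy* is a $[0,1]^d$-valued process $\{T(t),0\le t\le d\}$ with three properties.

**2.2.A.** The $T_i$ are nondecreasing and $\sum_iT_i(t)=t$.

**2.2.B.** $\{T(t)\le s\}\in F(s)$ for all $t$ and all $s\in[0,1]^d$. Equivalently, the portion of the path inside the box $[0,s]$ is $F(s)$-measurable.

**2.2.C.** While $T_i$ lies in a gap of $K_i$, the other coordinates are constant.

For $j\ne i$ define
$$t_i(u)=\max\{t:T_i(t)\le u\},\qquad s_{ij}(u)=T_j(t_i(u)).$$
Thus $s_{ij}(u)$ is the position of arm $j$ when arm $i$ leaves $u$. Let $F^i(u)=F_i(u)\vee\bigvee_{j\ne i}F_j(1)$. We shall use two facts.

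**2.2.D.** The process $s_{ij}$ is nondecreasing, right continuous and $F^i$-adapted. It is constant on $[g,g')$ for each gap $(g,g')$ of $K_i$.

**2.2.E.** For $u<1$, $s_{ij}(u)$ lies in $K_j$ and is an $F^j$-stopping time.

The measurability claims follow from 2.2.B and the formulas $s_{ij}(u)=\sup\{T_j(t):T_i(t)\le u\}$ and, for $u<1$, $s_{ij}(u)=\inf\{T_j(t):T_i(t)>u\}$, with $t$ rational. The claims about gaps and $K_j$ follow from 2.2.C, since arm $i$ moves immediately after $t_i(u)$.

**2.3.** We now give (1.1) a precise meaning. In case (i) of 2.1.B,
$$R(T)=\sum_i\int_0^1\Pi_i(u-)\,dG_i(u),\qquad\Pi_i(u)=\prod_{j\ne i}D_j(s_{ij}(u)),\tag{2.2}$$
where the $i$th term is a stochastic integral in $F^i$. In case (ii) we use the formula obtained from integration by parts,
$$R(T)=\sum_iG_i(1)\prod_{j\ne i}D_j(1)-\sum_i\sum_{j\ne i}\int_0^1G_j(s_{ij}(u))\prod_{k\ne i,j}D_k(s_{ik}(u))\,dD_i(u).\tag{2.3}$$
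Suppose that a path consists of finitely many pulls of one arm at a time. Then both formulas reduce to a sum in which a pull of arm $i$ from $u$ to $u'$, with the other arms at $s_j$, contributes
$$[G_i(u')-G_i(u)]\prod_{j\ne i}D_j(s_j).\tag{2.4}$$
The problem is to maximize $V(T)=ER(T)$.

In case (i), the martingale part of $G_i$ has an integrable supremum and remains a martingale in $F^i$. The integrand $\Pi_i$ is bounded by $\prod_{j\neq i}\sup D_j$, which is integrable and independent of arm $i$. By Davis's inequality the martingale part contributes mean zero to (2.2). Deleting it changes neither $V$, nor the means $EX_i(\tau)$, nor 2.1.C. *In case (i) we therefore take each $G_i$ to be continuous and of integrable variation.*

In both cases $R(T)$ is now defined path by path. Up to a term not depending on $T$, it is a finite signed sum of integrals
$$J(T)=\int_0^1\prod_{j\ne i}Y_j(s_{ij}(u))\,dA_i(u).\tag{2.5}$$
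Here $Y_j$ is a coordinate of $X_j$, and $A_i$ is a coordinate of $X_i$ that is continuous with integrable variation. By independence, these integrals have an integrable bound that does not depend on $T$.

**2.4.** Suppose that the arms are given on $[0,\infty]$ with $D_i(\infty)=0$, as in (1.2). Use $u=1-e^{-v}$ as the operating time. A strategy in the sense of [11] becomes a path that ends on a face $\{u_i=1\}$. Finishing the remaining arms in a fixed order earns nothing more. Conversely, one of our strategies, run until it reaches such a face, is a strategy of [11] after a change of parameter. So the two problems are the same.

A discrete arm with $m$ steps is obtained by taking $K_i=\{0,1/m,\dots,1\}$, with $F_i$ and $D_i$ constant between these points. During a step, $G_i$ moves linearly by its conditionally expected increment, and then jumps by a martingale difference.

Four values of $\alpha$ have familiar meanings.

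- If the $D_i$ are supermartingales, take $\alpha=0$. With exponential discounting the gains are then subject only to 2.1.A. They may be driven by local times, and need not be semimartingales.
- If the $G_i$ increase, take $\alpha=-\pi/2$; if they decrease, take $\alpha=\pi/2$. For continuous $G_i$ the discounts are then subject only to 2.1.A.
- If the $D_i$ are submartingales, as under inflation, take $\alpha=\pi$.

The firm of Section 1.2 is covered for either sign of $\gamma$, provided that each $H_i$ is continuous, $D_i(v)\to0$, and $\sup D_i$ and $\int_0^\infty D_i$ are integrable.

**2.5.** The indices come from the one-armed problems
$$h_i(\theta)=\sup_{\tau\in\mathcal T_i}EL_i^\theta(\tau).\tag{2.6}$$
The function $h_i$ is the support function of the bounded set $\{EX_i(\tau):\tau\in\mathcal T_i\}$, so it is Lipschitz.

For $n\ge2$, let $\Theta_n$ consist of the angles $\alpha+k\pi2^{-n}$, $0\le k\le2^n$, together with the odd multiple of $\pi$ in $(\alpha,\alpha+\pi)$ if there is one. Put $\Theta=\bigcup_n\Theta_n$.

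**PROPOSITION 1.** *For $\theta\in\Theta\cap(\alpha,\alpha+\pi)$ there is a smallest maximizer $\sigma_i(\theta)$ in (2.6). The times $\sigma_i(\alpha)=0$ and $\sigma_i(\alpha+\pi)=1$ are also maximizers, and $\sigma_i$ is a.s. nondecreasing on $\Theta$.*

**PROOF.** This is a standard lattice argument. Drop $i$ and let $\delta(\tau)=h(\theta)-EL^\theta(\tau)\ge0$. The function $\delta$ is continuous along monotone sequences, and
$$\delta(\tau\vee\rho)+\delta(\tau\wedge\rho)=\delta(\tau)+\delta(\rho).$$
If $\delta(\tau_k)\le2^{-k}$, then $\delta(\sup_{k\ge n}\tau_k)\le2^{1-n}$, so $\limsup\tau_k$ is a maximizer. The maximizers are closed under minima and decreasing limits. Hence there is one of least mean, and it is the smallest. The two end angles are covered by 2.1.C.

For an interior angle $\theta$ we are maximizing
$$Q_c(\tau)=EL^{\alpha+\pi/2}(\tau)+c\,EL^\alpha(\tau),\qquad c=\cot(\theta-\alpha).$$
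Let $\theta<\theta'$, so that $c>c'$, and put $\sigma=\sigma(\theta)$, $\sigma'=\sigma(\theta')$. By 2.1.C,
$$Q_c(\sigma\wedge\sigma')+Q_{c'}(\sigma\vee\sigma')-Q_c(\sigma)-Q_{c'}(\sigma')=(c-c')E[L^\alpha(\sigma\wedge\sigma')-L^\alpha(\sigma)]\ge0.$$
Thus $\sigma\wedge\sigma'$ maximizes $Q_c$, and $\sigma\le\sigma'$. □

**DEFINITION.** The *index* of arm $i$ is the nondecreasing adapted process
$$\Gamma_i(u)=\sup\{\theta\in\Theta:\sigma_i(\theta)\le u\}.$$
A strategy *follows the leader* if $T_i$ increases immediately after $t$ only when $\Gamma_i(T_i(t))=\min_j\Gamma_j(T_j(t))$.

Small angles thus have priority. The process $\Gamma_i$ plays the part of the lower envelope of the Gittins index; see Section 7.4.

## 3. Deterministic bandits.

**3.1.** Let arm $i$ be a finite sequence $P_i$ of points $P_{ik}=(x_{ik},y_{ik})$. A *schedule* orders the steps of all the arms, keeping the order within each arm. As in (2.4), a step earns its increment in $y$ times the product of the current abscissas of the other arms.

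Suppose that a step $v$ of one arm is followed at once by a step $v'$ of another. Interchanging them reduces the total by
$$w\det(v,v'),\tag{3.1}$$
where $w$ is the product of the abscissas of the remaining $d-2$ arms.

For sequences of equal length, consider the schedule that takes the first steps of arms $1,\dots,d$, then their second steps, and so on. It earns
$$\Phi(P_1,\dots,P_d)=\sum_{k\ge1}\sum_i(y_{ik}-y_{i,k-1})\prod_{j<i}x_{jk}\prod_{j>i}x_{j,k-1}.\tag{3.2}$$
This expression is linear in each $P_i$.

**3.2.** Write $\Theta_n=\{\theta_0<\dots<\theta_N\}$ and $e_k=e_{\theta_k}$. A polygon $(P_0,\dots,P_{N+1})$ is *deteriorating* if all its abscissas are nonnegative and
$$P_{k+1}-P_k=\lambda_ke_k^\perp,\qquad\lambda_k\ge0,\quad0\le k\le N.$$
Its *support numbers* are $S_k=\langle P_k,e_k\rangle=\langle P_{k+1},e_k\rangle$.

**PROPOSITION 2.** *Let all $d$ polygons be deteriorating, and fix $i$. Then*
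$$\Phi(P_1,\dots,P_d)+y_{i0}\prod_{j\ne i}x_{j0}=c\,y_{i,N+1}+\sum_{k=0}^Nc_kS_{ik},\tag{3.3}$$
*where $c$ and the $c_k$ are nonnegative and are multilinear functions of the polygons $P_j$, $j\ne i$.*

**PROOF.** Let $\Pi$ be the running product of the abscissas of the arms other than $i$, and let $c$ be its final value. By summation by parts, the steps of arm $i$ earn
$$c\,y_{i,N+1}-y_{i0}\prod_{j\ne i}x_{j0}-\sum y_i\,\Delta\Pi ,$$
where the sum is over the steps of the other arms.

Consider the step $\lambda_{jk}e_k^\perp$ of an arm $j\ne i$, and let $w_{jk}\ge0$ be the product of the abscissas of the remaining $d-2$ arms at that moment. This step earns $x_iw_{jk}\lambda_{jk}\cos\theta_k$, and it has $\Delta\Pi=-w_{jk}\lambda_{jk}\sin\theta_k$. Meanwhile arm $i$ rests at $P_{ik}$ or $P_{i,k+1}$. The combined contribution of the step is therefore
$$w_{jk}\lambda_{jk}(x_i\cos\theta_k+y_i\sin\theta_k)=w_{jk}\lambda_{jk}S_{ik}.$$
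Take $c_k=\sum_{j\ne i}w_{jk}\lambda_{jk}$. □

**3.3.** The need for a half-plane is visible already for the unrestricted *linear arms* $X(u)=(1,0)+uv$, $0<|v|<1$. A family of them satisfies 2.1.C exactly when its velocities $v$ lie in a closed half-plane bounded by a line through the origin.

**PROPOSITION 3.** *A family of linear arms that violates 2.1.C contains velocities $v_1,\dots,v_r,v_{r+1}=v_1$ with the following property. For each $k$, the only optimal strategy for the pair $v_k,v_{k+1}$ finishes $v_k$ before starting $v_{k+1}$. Hence no ranking of the individual arms tells which to pull first in every pair.*

**PROOF.** The open sets $\{\alpha:\langle v,e_\alpha\rangle>0\}$ cover the circle. Take a finite subcover and list the distinct directions of its velocities counterclockwise. Consecutive directions differ by less than $\pi$, so $\det(v_k,v_{k+1})>0$. Since $\int T_1\,dT_2+\int T_2\,dT_1=1$, the pair $v_k,v_{k+1}$ has
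$$R(T)=\text{const}+\det(v_k,v_{k+1})\int T_1\,dT_2 .$$
The integral attains its maximum $1$ only if the first arm is finished before the second is started. □

## 4. Solution to a multiplicative diffusion bandit.

**4.1.** We apply Theorem 11 to a continuous analogue of Nash's model, on the time scale $[0,\infty)$. Let $B_1,\dots,B_d$ be independent Brownian motions. Let $q_i\ge0$ be $C^2$ and bounded together with its first two derivatives, and let $r_i>0$ be bounded and continuous. The objective is
$$E\int_0^\infty e^{-\beta t}\sum_ir_i(B_i(T_i(t)))\prod_{j\ne i}q_j(B_j(T_j(t)))\,dT_i(t).\tag{4.1}$$
Here $D_i(v)=e^{-\beta v}q_i(B_i(v))$ and $G_i(v)=\int_0^ve^{-\beta w}r_i(B_i(w))\,dw$. The hypotheses hold with $\alpha=-\pi/2$. Put $a=\sqrt{2\beta}$ and
$$\psi_i(x)=2\int_0^\infty e^{-ay}r_i(x+y)\,dy,\qquad\Lambda_i=-\frac{q_i'+aq_i}{\psi_i}.$$

**THEOREM 4.** *If every $\Lambda_i$ is strictly increasing, then*
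$$\Gamma_i(v)=-\arctan\min_{w\le v}\Lambda_i(B_i(w)).$$
*Consequently, (4.1) is maximized by a strategy that pulls only arms for which this running minimum is largest.*

When $q_i\equiv1$, the function $-\beta/\Lambda_i$ is the index of Karatzas [8]. For a different example, take $q_i=(1+e^{2ax})^{-1}$ and $r_i=q_i(3-2q_i)$. Then $\psi_i=2q_i/a$ and $\Lambda_i(x)=\beta\tanh ax$. From a state $x>0$ the arm can increase its expected discount factor, which is impossible in the classical model.

**4.2. PROOF OF THEOREM 4.** Drop $i$, fix $|\theta|<\pi/2$, and put $\lambda=-\tan\theta$. The resolvent $U(x)=a^{-1}\int e^{-a|x-y|}r(y)\,dy$ satisfies $U'+aU=\psi$. Up to a bounded martingale, $L^\theta/\cos\theta$ equals $e^{-\beta v}f(B(v))$, where $f=q+\lambda U$. Since $\psi'-a\psi=-2r$,
$$f'+af=\psi(\lambda-\Lambda),\qquad\tfrac12f''-\beta f=-r(\lambda-\Lambda)-\tfrac12\psi\Lambda'.\tag{4.2}$$

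Suppose that $\Lambda(b)=\lambda$. Let $\hat f=f$ on $(-\infty,b]$ and $\hat f(x)=f(b)e^{-a(x-b)}$ for $x>b$. By (4.2), $\hat f$ is $C^1$ and $\hat f>f$ on $(b,\infty)$. Moreover, $\frac12\hat f''-\beta\hat f$ is nonpositive below $b$ and zero above $b$. Itô's formula shows that the smallest optimal time is the entrance time of $(-\infty,b]$.

If $\Lambda<\lambda$ everywhere, (4.2) shows that stopping at once is optimal. If $\Lambda>\lambda$ everywhere, then $e^{-a}f(x-1)>f(x)$. Any stop at a finite time is then improved by waiting for $B$ to fall one more unit.

In all three cases $\sigma(\theta)=\inf\{v:\Lambda(B(v))\le-\tan\theta\}$. This gives the formula for $\Gamma$, and Theorem 11 gives optimality. □

## 5. A bound for discrete strategies.

**5.1.** Choose times $0=\rho_{i0}\le\dots\le\rho_{im}=1$ in $\mathcal T_i$ for each arm. They cut the arm into $m$ *blocks*, some possibly empty. For $l\in\{0,\dots,m\}^d$ put $\rho_l=(\rho_{1l_1},\dots,\rho_{dl_d})$.

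A *discrete strategy* pulls the blocks one at a time in a random order that keeps the order within each arm, subject to the following condition. Let $E(l,i)$ be the event that at some stage exactly $l_j$ blocks of each arm $j$ have been pulled, and arm $i$ comes next. We require
$$E(l,i)\in F(\rho_l).\tag{5.1}$$
The payoff is the sum of the terms (2.4).

**5.2.** Fix $n$, with the notation of Section 3.2. For $\tau\in\mathcal T_i$ let
$$S_{ik}(\tau)=\operatorname*{ess\,sup}_{\rho\in\mathcal T_i,\ \rho\ge\tau}E[L_i^{\theta_k}(\rho)\mid F_i(\tau)].$$
By pasting, the family on the right is directed upward. Hence
$$ES_{ik}(0)=h_i(\theta_k),\qquad E[S_{ik}(\tau')\mid F_i(\tau)]\le S_{ik}(\tau)\quad\text{for }\tau\le\tau'.\tag{5.2}$$

Define the *circumscribed polygon* $P_i(\tau)$ as follows. Its end points are
$$P_{i0}=X_i(\tau),\qquad P_{i,N+1}=E[X_i(1)\mid F_i(\tau)].$$
For $1\le k\le N$, the vertex $P_{ik}$ solves
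$$\langle P_{ik},e_{k-1}\rangle=S_{i,k-1}(\tau),\qquad\langle P_{ik},e_k\rangle=S_{ik}(\tau).$$
All vertices are integrable and $F_i(\tau)$-measurable.

**LEMMA 5.** *Almost surely $P_i(\tau)$ is deteriorating, with support numbers $S_{ik}(\tau)$.*

**PROOF.** Drop $i$ and $\tau$. By 2.1.C, $S_0=\langle P_0,e_0\rangle$ and $S_N=\langle P_{N+1},e_N\rangle$. Thus $P_{k+1}-P_k=\lambda_ke_k^\perp$ for $0\le k\le N$, with real $\lambda_k$.

We claim that $\langle P_k,e_{k+1}\rangle\le S_{k+1}$ for $k<N$. For $k=0$, take $\rho=\tau$ in the definition of $S_1$. For $0<k<N$, write $e_k=be_{k-1}+b'e_{k+1}$ with $b,b'>0$. Subadditivity of the essential supremum gives
$$bS_{k-1}+b'\langle P_k,e_{k+1}\rangle=S_k\le bS_{k-1}+b'S_{k+1},$$
which proves the claim. Since $\langle e_k^\perp,e_{k+1}\rangle>0$, it follows that $\lambda_k\ge0$ for $k<N$. Taking $\rho=1$ gives $\langle P_{N+1},e_{N-1}\rangle\le S_{N-1}$. Since $\langle e_N^\perp,e_{N-1}\rangle<0$, also $\lambda_N\ge0$.

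The abscissas have increments $-\lambda_k\sin\theta_k$. If $(\alpha,\alpha+\pi)$ contains no odd multiple of $\pi$, they are monotone or first rise and then fall. The least of them is then at an end point, where it is nonnegative. Otherwise that multiple is some $\theta_k$. The least abscissa is then $-S_k$, which is nonnegative because $L^{\theta_k}=-D\le0$. □

**5.3.** Let $p_i^n=EP_i(0)$, a deterministic deteriorating polygon with support numbers $h_i(\theta_k)$.

**PROPOSITION 6.** *Every discrete strategy satisfies $V(T)\le\Phi(p_1^n,\dots,p_d^n)$.*

**PROOF.** Put $W(l)=\Phi(P_1(\rho_{1l_1}),\dots,P_d(\rho_{dl_d}))$. It is integrable by independence. By Lemma 5 and Proposition 2,
$$W(l)+G_i(\rho_{il_i})\prod_{j\ne i}D_j(\rho_{jl_j})=c\,E[G_i(1)\mid F_i(\rho_{il_i})]+\sum_kc_kS_{ik}(\rho_{il_i}).$$
The coefficients are nonnegative, integrable, and measurable with respect to $\bigvee_{j\ne i}F_j(\rho_{jl_j})$. They do not depend on $l_i$.

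Let $l'$ be $l$ with $l_i$ increased by one. By (5.2) and independence,
$$E\Big[W(l')-W(l)+\big(G_i(\rho_{i,l_i+1})-G_i(\rho_{il_i})\big)\prod_{j\ne i}D_j(\rho_{jl_j})\Bigm|F(\rho_l)\Big]\le0 .$$
Multiply by the indicator of $E(l,i)$, take expectations, and sum over $l$ and $i$. The terms in $W$ telescope. Also $W(m,\dots,m)=0$, since each polygon $P_i(1)$ is a single point. Hence $V(T)\le EW(0)$. By multilinearity and independence, $EW(0)=\Phi(p_1^n,\dots,p_d^n)$. □

## 6. Approximation by discrete strategies.

**6.1.** As in Theorem 7 of [11], we shall pull a whole block at the moment the given strategy enters it. Gaps cause a difficulty. A strategy may rest at the left end of a gap, and left ends are not in general stopping times. The next lemma supplies enough cutting points.

**LEMMA 7.** *There is a countable family in $\mathcal T_i$, with random set of values $C_i$, that has the following properties. It includes $\min(K_i\cap[q,1])$ for each rational $q\in[0,1]$. If $\tau$ is a $K_i$-valued $F^i$-stopping time, then a.s. $\tau\in C_i$ on the event that $\tau$ is the left end of a gap.*

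**PROOF.** To each countable family in $\mathcal T_i$ attach the expected total length of the gaps whose left ends are among its values. The supremum of this quantity is attained by the union of a maximizing sequence of families. Add the times indexed by rationals. The last assertion then holds for $\tau\in\mathcal T_i$, since otherwise adding $\tau$ would increase the quantity.

Now let $\tau$ be a $K_i$-valued $F^i$-stopping time. By independence, its conditional distribution function given $F_i(1)$ is $F_i$-adapted. The corresponding quantiles $\tau_w$, $0<w<1$, are therefore $F_i$-stopping times. For each random set $H$ that is jointly measurable with respect to $F_i(1)$ and the Borel sets,
$$P(\tau\in H)=\int_0^1P(\tau_w\in H)\,dw .$$
Taking $H=K_i$ shows that $\tau_w\in\mathcal T_i$ for almost every $w$. Taking for $H$ the set of left ends outside $C_i$ completes the proof. □

**6.2.** We can now remove the word "discrete" from Proposition 6.

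**THEOREM 8.** *For each strategy $T$ there are discrete strategies $T^{(m)}$ with $V(T^{(m)})\to V(T)$. Consequently,*
$$V(T)\le\Phi(p_1^n,\dots,p_d^n)\quad\text{for all }T\text{ and }n.\tag{6.1}$$

**PROOF.** Enumerate the family in Lemma 7, starting with $0$ and $1$. Let $\rho_{i0}\le\dots\le\rho_{im}$ be its first $m+1$ members in increasing order. Let $T^{(m)}$ pull the blocks in the lexicographic order of $(t_i(\rho_{ik}),i,k)$, where $\rho_{ik}$ is the start of the block and $t_i$ refers to $T$.

*Verification of (5.1).* Let $\eta=\min_jt_j(\rho_{jl_j})$ be the last time at which $T\le\rho_l$. On $E(l,i)$ we have $t_i(\rho_{il_i})=\eta$. For any $\varepsilon>0$, the event $E(l,i)$ is therefore determined by the variables
$$t_j(\rho_{jk})\wedge(\eta+\varepsilon),\qquad k\le l_j,\ 1\le j\le d.$$
Put $\rho_j^\varepsilon=(\varepsilon\lceil\rho_{jl_j}/\varepsilon\rceil+\varepsilon)\wedge1$, a stopping time with finitely many values. Up to time $(\eta+\varepsilon)\wedge d$ the path stays in $[0,\rho^\varepsilon]$. By 2.2.B, $E(l,i)\cap\{\rho^\varepsilon=s\}\in F(s)$ for each $s$, so $E(l,i)\in F(\rho^\varepsilon)$. Let $\varepsilon\downarrow0$ through powers of $2$ and use (2.1).

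*Convergence.* Fix $i\ne j$. Write $f$ and $f_m$ for the function $s_{ij}$ under $T$ and $T^{(m)}$. By (2.5) and dominated convergence, it suffices to show that a.s.
$$X_j(f_m(u))\to X_j(f(u))\quad\text{for all but countably many }u.\tag{6.2}$$

The process $(f,X_j\circ f)$ is càdlàg and $F^i$-adapted. By 2.2.D its jumps are exhausted by countably many $K_i$-valued $F^i$-stopping times. Lemma 7 and 2.2.E therefore give the following, outside a null set.

**6.2.A.** $(f,X_j\circ f)$ does not jump at the left end of a gap of $K_i$ unless that end belongs to $C_i$.

**6.2.B.** If $u'<1$ is rational and $f(u')$ is the left end of a gap of $K_j$, then $f(u')\in C_j$.

Discard $u=1$ and the jump points of $(f,X_j\circ f)$. Discard also the end points of each interval $\{f=p\}$ for which $p$ is the left end of a gap of $K_j$. Only countably many points have been removed. Fix a remaining $u$ and put $p=f(u)$.

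Let $u_m$ be the largest $\rho_{ik}\le u$. Then $u_m\uparrow g=\max(K_i\cap[0,u])$, and $f(g)=p$. Either $g=u$, or $g$ is the left end of a gap. By the choice of $u$ and 6.2.A, either $u_m=g$ eventually or there is no jump at $g$. In both cases
$$f(u_m)\uparrow p,\qquad X_j(f(u_m))\to X_j(p).\tag{6.3}$$

The ordering of the blocks gives $f_m(u)\ge f(u_m)$. It also gives $f_m(u)\le c$ for large $m$ whenever $c\in C_j$ and $t_j(c)>t_i(u)$. We deduce that $f_m(u)\to p$. This is clear if $p=1$. If $p<1$ is not the left end of a gap, use points $c\in C_j$ that decrease strictly to $p$. If $p$ is such a left end, then $f(u')=p$ for some rational $u'\in(u,1)$. By 6.2.B we may take $c=p$, since $t_j(p)\ge t_i(u')>t_i(u)$.

If $f(u_m)=p$ eventually, then $f_m(u)\ge p$ eventually, and right continuity gives (6.2). Otherwise (6.3) shows that $X_j(p-)=X_j(p)$, and again (6.2) follows. □

## 7. Solution to the general bandit problem.

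**7.1.** Let $T^n$ proceed in $N$ rounds, where $\Theta_n=\{\theta_0<\dots<\theta_N\}$. In round $k$ it pulls the arms $i=1,\dots,d$ in turn, each from $\sigma_i(\theta_{k-1})$ to $\sigma_i(\theta_k)$. This is a strategy, since its portion inside $[0,s]$ is determined by the variables $\sigma_i(\theta_k)\wedge s_i$ and the events $\{\sigma_i(\theta_k)\le s_i\}$.

**PROPOSITION 9.** *Almost surely $T^n(t)$ converges for every $t$. The limit $I$ is a strategy, it follows the leader, and $V(T^n)\to V(I)$.*

We call $I$ the *index strategy*.

**PROOF.** Fix $i$ and $u<1$. Let $a_n<b_n$ be the neighbors in $\Theta_n$ with $\sigma_i(a_n)\le u<\sigma_i(b_n)$. Under $T^n$,
$$s_{ij}^n(u)=\sigma_j(b_n)\quad(j<i),\qquad s_{ij}^n(u)=\sigma_j(a_n)\quad(j>i).\tag{7.1}$$
The $a_n$ increase and the $b_n$ decrease. So $t_i^n(u)=u+\sum_{j\ne i}s_{ij}^n(u)$ converges to a strictly increasing function $t_i^*(u)$. Hence
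$$T_i^n(t)=\operatorname{Leb}\{u:t_i^n(u)<t\}\to\operatorname{Leb}\{u:t_i^*(u)<t\}=I_i(t).$$
Properties 2.2.A and 2.2.C pass to the limit, and so does 2.2.B by (2.1).

For $\theta\in\Theta$, the path $I$ passes through $(\sigma_1(\theta),\dots,\sigma_d(\theta))$, because $T^n$ does for large $n$. Suppose that $\Gamma_j(I_j(t))<\theta<\Gamma_i(I_i(t))$. Then $I_j(t)<\sigma_j(\theta)$, so that point is reached strictly after $t$. Since $I_i(t)\ge\sigma_i(\theta)$, arm $i$ rests until then. Thus $I$ follows the leader.

At continuity points of $t_i^*$, the function $t_i$ of $I$ equals $t_i^*$. All coordinates of strategies are 1-Lipschitz, so $s_{ij}^n(u)$ converges to the value $s_{ij}(u)$ of $I$ at all but countably many $u$.

Now condition (2.5) on $F_i(1)$. This fixes $A_i$ and, for every $u$, the sequences $a_n$ and $b_n$. By (7.1), each $s_{ij}^n(u)$ becomes a monotone sequence in $\mathcal T_j$. The expectation of the product factors over $j$, both for $T^n$ and for $I$. Each factor converges to the corresponding factor for $I$, by 2.1.A and right continuity. Dominated convergence gives $EJ(T^n)\to EJ(I)$. □

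**7.2.** For $\theta\in\Theta$ put
$$z_i(\theta)=(x_i(\theta),y_i(\theta))=EX_i(\sigma_i(\theta)).$$
Then
$$\langle z_i(\theta),e_\theta\rangle=h_i(\theta),\qquad\langle z_i(\theta),e_\varphi\rangle\le h_i(\varphi)\quad\text{for all }\varphi.\tag{7.2}$$
Call $z_i^n=(z_i(\theta_0),\dots,z_i(\theta_N))$ the *inscribed polygon*. By (2.4) and independence,
$$V(T^n)=\Phi(z_1^n,\dots,z_d^n).\tag{7.3}$$

**PROPOSITION 10.** *The polygons $p_i^n$ and $z_i^n$ have lengths bounded in $n$, and*
$$\Phi(p_1^n,\dots,p_d^n)-\Phi(z_1^n,\dots,z_d^n)=O(2^{-n}).$$

**PROOF.** Let $C=\max_iE\sup|X_i|$. For a single arm, write $p_k$ and $z_k$ for the vertices. We have $z_0=p_0$ and $z_N=p_{N+1}$. For $0<k<N$, use (7.2) with $\theta=\theta_k$ and $\varphi=\theta_{k\pm1}$. It shows that $z_k$ lies on the segment $[p_k,p_{k+1}]$, which we call edge $k$.

The vectors $p_k-z_{k-1}$ and $z_k-p_k$ are thus nonnegative multiples of $e_{k-1}^\perp$ and $e_k^\perp$, and their inner product is nonnegative. Hence $|p_k-z_{k-1}|\le|z_k-z_{k-1}|\le2C$, so $|p_k|\le3C$. Each coordinate of the polygon changes its direction of monotonicity at most once, so the length is at most $24C$. The inscribed polygon is no longer.

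Insert the points $z_k$ into the circumscribed polygon, to obtain
$$z_0,\ p_1,\ z_1,\ p_2,\ \dots,\ p_N,\ z_N .$$
Merging two steps of the same arm that are adjacent in a schedule does not change its total. Therefore both values of $\Phi$ are totals of schedules for these refined polygons. The first schedule groups the steps by edges. The second groups them by the rounds $z_{k-1}\to p_k\to z_k$.

A piece of edge $k$ belongs to round $k$ or $k+1$. So two steps that appear in opposite orders in the two schedules lie on edges whose numbers differ by at most one. Their directions differ by at most $\pi2^{-n}$. One schedule can be turned into the other by adjacent interchanges, one for each such pair, and none of these involves two steps of the same arm. By (3.1), the totals differ by at most $(3C)^{d-2}(24Cd)^2\pi2^{-n}$. □

**7.3.** By Proposition 10, $z_i$ has bounded variation on $\Theta$, and so has one-sided limits throughout $[\alpha,\alpha+\pi]$. These limits satisfy (7.2) as well. For $\varphi\in\Theta$ with $\varphi>\theta$ it follows that
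$$\langle z_i(\theta+),e_\varphi-e_\theta\rangle\le h_i(\varphi)-h_i(\theta)\le\langle z_i(\varphi),e_\varphi-e_\theta\rangle,$$
and similarly on the left. Dividing by $\varphi-\theta$ expresses the limits through the one-armed values:
$$z_i(\theta\pm)=h_i(\theta)e_\theta+h_i'(\theta\pm)e_\theta^\perp .\tag{7.4}$$
At the two outer ends we set instead $z_i(\alpha-)=EX_i(0)$ and $z_i((\alpha+\pi)+)=EX_i(1)$. Let $dy_i$ be the signed measure that gives $[\theta,\varphi]$ the mass $y_i(\varphi+)-y_i(\theta-)$.

**THEOREM 11.** *Suppose that the independent arms of Section 2.1 satisfy 2.1.A–2.1.C. Then the index strategy $I$, which follows the leader among $\Gamma_1,\dots,\Gamma_d$, maximizes $V$ over all strategies. Its value is*
$$V(I)=\sum_{i=1}^d\int_{[\alpha,\alpha+\pi]}\prod_{j<i}x_j(\theta+)\prod_{j>i}x_j(\theta-)\,dy_i(\theta).\tag{7.5}$$

**PROOF.** For any strategy $T$, (6.1), Proposition 10 and (7.3) give
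$$V(T)\le V(T^n)+O(2^{-n}).$$
By Proposition 9 the right side tends to $V(I)$. This proves optimality.

For (7.5), first let $\theta\in\Theta$ be interior, and let $\varphi\uparrow\theta$ in $\Theta$. By 2.1.A and the continuity of $h_i$, the limit of $\sigma_i(\varphi)$ is a maximizer for $\theta$. It does not exceed the smallest maximizer, so it equals $\sigma_i(\theta)$. Thus $z_i(\theta)=z_i(\theta-)$.

It follows that $y_i(\theta_k)-y_i(\theta_{k-1})$ is the $dy_i$-mass of the cell $[\theta_{k-1},\theta_k)$, where the last cell is taken closed. Along the cells that contain a given angle $\theta$, we have $x_j(\theta_k)\to x_j(\theta+)$ and $x_j(\theta_{k-1})\to x_j(\theta-)$. Bounded convergence in (7.3) yields (7.5). □

**7.4.** Consider the classical model (1.2), with $\alpha=0$ and no gaps. Then (2.6) is the stopping problem with retirement reward $\cot\theta$. Its smallest solution is the first time the Gittins index is at most $\beta\cot\theta$; see [5]. So $\beta\cot\Gamma_i$ is the lower envelope of that index. Under the hypotheses of Theorem 15 in [11], only one strategy follows the leader among these envelopes, and $I$ is the strategy of that theorem.

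By (7.4), $\cos\theta\,dx_i+\sin\theta\,dy_i=0$. In the classical model (7.5) therefore becomes $-\int\cot\theta\;d\prod_ix_i(\theta)$. This is Whittle's form [15] of the value formula (7.3) in [11].

**7.5.** Finally, for a given $\alpha$, no further arm can be admitted to the class defined by 2.1.C. The right side of (7.5) makes sense through (7.4) for any arms satisfying 2.1.A, because the $h_i$ are support functions.

**PROPOSITION 12.** *Fix $\alpha$. Let arm 1 satisfy 2.1.A and one of the alternatives in 2.1.B, but violate the inequality in 2.1.C. Then there is a deterministic arm 2 satisfying that inequality for which $\sup_TV(T)$ is strictly larger than the right side of (7.5).*

**PROOF.** Let $K_2=[0,1]$ and $X_2(u)=(1,0)-\min(u,1-u)\,e_\alpha^\perp$. Then $D_2\ge\frac12$ and $L_2^\alpha$ is constant. On $[\alpha,\alpha+\pi]$ we have $\langle e_\alpha^\perp,e_\theta\rangle\ge0$, so $h_2(\theta)=\cos\theta$ and $z_2(\theta\pm)=(1,0)$. The right side of (7.5) is therefore $EG_1(1)$.

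By hypothesis and pasting, there are $\tau\le\rho$ in $\mathcal T_1$ with $EL_1^\alpha(\rho)>EL_1^\alpha(\tau)$. Pull arm 1 to $\tau$, arm 2 to $\frac12$, arm 1 to $\rho$, arm 2 to $1$, and arm 1 to $1$. By (2.4), the value of this strategy is
$$EG_1(1)+\tfrac12E[L_1^\alpha(\rho)-L_1^\alpha(\tau)]>EG_1(1).\qquad\square$$

## 8. Future research.

**8.1.** Relabeling the arms gives an optimal index strategy for each order of priority. A description of all optimal strategies, like the one in [2], would have to allow for stretches on which an arm has no drift, and for times at which a discount vanishes. The inequalities in the proof of Proposition 6 show where a strategy loses value, and they seem a natural starting point.

**8.2.** Without a common half-plane, an arm can profit from the oscillations of another, as in Proposition 12. Rankings of single arms then fail in general, by Proposition 3. It would be of interest to know which features of the arms determine the value in that regime, even for two diffusions.
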